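# A short proof of the facet theorem for path-cycle inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fouilhoux and Mahjoub associated a valid inequality for the bipartite induced subgraph polytope with every induced path-cycle whose faces are all odd. Under a degree condition and a common-face condition on the neighbours of the path-cycle, they characterized when this inequality defines a facet. We give a short, self-contained proof of their theorem, with slightly weaker hypotheses. Validity and necessity follow from one count of odd faces. Sufficiency follows from a pairing of adjacent faces.

*Keywords:* Bipartite induced subgraph; Polytope; Facet; Path-cycle; Plane graph

## 1. Introduction

Let $G=(V,E)$ be a graph, and let $\beta(G)$ be the family of node sets that induce a subgraph with no odd cycle. The *bipartite induced subgraph problem* asks for a member of $\beta(G)$ of maximum weight, the weights being carried by the nodes. The problem is NP-hard already for cubic graphs, and it is related to via minimization in circuit design [4]. For planar graphs of maximum degree three it can be solved in polynomial time [1,4]. Writing $x^B$ for the incidence vector of $B\subseteq V$, the associated polytope is

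$$P(G)=\operatorname{conv}\{x^B \mid B\in\beta(G)\}.$$

It contains the origin and the unit vectors, so it is full dimensional.

In [2] Barahona and Mahjoub gave facets of $P(G)$ arising from cliques and odd cycles. In [7] Fouilhoux and Mahjoub added two classes, the wheel and the path-cycle inequalities. Their treatment of wheels is already short. Their main result, which is our subject, concerns path-cycles [7, Theorems 2.5–2.7]. It states that the inequality is valid, that it defines a facet for the path-cycle itself, and that, under conditions on the neighbours of the path-cycle, a parity test decides whether it defines a facet of $P(G)$. The proof follows paths through the graph that remains after nodes are deleted. Its necessity part takes a parity lemma, seven claims and a nested case analysis. We are not aware of a later proof.

The proof below rests on the observation that necessity is a second instance of validity. A node that fails the parity test creates two more odd faces. The count that proves the inequality, applied to the enlarged graph, then gives an inequality that dominates it. All the tight solutions needed for the converse come from a single construction.

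The tools are known, and our contribution is their application to this theorem. Choi et al. [4] showed that, in maximum degree three, deleting nodes and deleting edges to obtain a bipartite graph have the same optimum. The colouring step in Lemma 2.1 is their result, proved essentially as by Sivaraman [9]. Making a plane graph bipartite by pairing its odd faces goes back to Hadlock [8]; see Fiorini et al. [6] for the node version. The count of odd faces also appears in Cappello et al. [3, Observation 3.2], and perfect matchings of the dual appear in Wang [10, Corollary 4.8], both in the study of critically frustrated signed graphs. Exchanging the two ends of an edge to compare coefficients is Chvátal's argument for the stable set polytope [5]. The passage from the path-cycle to $G$, one node at a time, is standard and is also used in [7]. Our proof does not depend on any result of these papers.

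Section 2 contains the proof, and Section 3 discusses its scope. We close this section with some notation.

Graphs are finite and simple. For $W\subseteq V$ we write $x(W)=\sum_{v\in W}x(v)$, and $N(W)$ is the set of nodes outside $W$ with a neighbour in $W$. If $S$ is a set of nodes or of edges of a graph $K$, then $K-S$ is obtained by deleting $S$. In all the plane graphs below, each face, the exterior one included, is bounded by a cycle. We identify a face with this cycle and call it *odd* or *even* according to its length. Every edge lies on exactly two faces.

## 2. Facets of $P(G)$

A *path-cycle of order* $p\ge 2$ is a graph $H=(W,F)$ that is the union of chordless odd cycles $C_1,\dots,C_p$ and a path $P^*$ with the following properties.

(i) For $1\le i<p$, the intersection of $C_i$ and $C_{i+1}$ is a path $P_i$ with at least one edge. Cycles whose indices differ by two or more have no common node.

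(ii) The path $P^*$ runs from a node $w_0$ of $C_1$ not on $P_1$ to a node $w_p$ of $C_p$ not on $P_{p-1}$. It has no other node on the cycles.

Let $P_0$ and $P_p$ be the one-node paths $w_0$ and $w_p$. Each $C_i$ consists of the disjoint paths $P_{i-1}$ and $P_i$ together with two paths joining them, each with at least one edge. Draw $C_1,\dots,C_p$ side by side, as a ladder with rungs $P_1,\dots,P_{p-1}$, and draw $P^*$ above them. The upper and lower sides of the ladder are paths from $w_0$ to $w_p$. With $P^*$ they form two cycles $C'$ and $C''$. Thus $H$ is a connected plane graph of maximum degree three, whose faces are

$$C',\ C_1,\ C_2,\ \dots,\ C_p,\ C''. \tag{1}$$

Read (1) as a cyclic sequence. Any two consecutive faces share an edge, and each $C_i$ shares an edge with $C'$ and an edge with $C''$.

From now on, as in [7], we assume that $H$ is an induced subgraph of $G$ and that $C'$ and $C''$ are odd. Since the $p+2$ odd face lengths add up to $2|F|$, the order $p$ is even. (For the same reason, order one cannot occur.) Put

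$$k=\frac p2+1,$$

so that $H$ has $2k$ faces. We need two lemmas.

**Lemma 2.1.** *Let $K$ be a plane graph of maximum degree at most three with $m$ faces, all of them odd cycles. If $X$ is a node set such that $K-X$ is bipartite, then $|X|\ge m/2$.*

**Proof.** Colour $K-X$ properly with two colours. Put the nodes of $X$ back one at a time, giving each a colour that appears on at most one of its already coloured neighbours. This is possible because it has at most three neighbours. At the end, at most $|X|$ edges have both ends of the same colour. Every face is an odd cycle and so contains such an edge, and each edge lies on two faces. Hence $m\le 2|X|$. ∎

**Lemma 2.2.** *Every edge $e$ of $H$ belongs to a set $M$ of $k$ edges such that each face of $H$ contains exactly one edge of $M$. For such a set, $H-M$ is bipartite.*

**Proof.** It is enough to partition the faces into $k$ pairs so that the two faces of each pair share an edge and the two faces containing $e$ form a pair. Then $M$ is obtained by taking one shared edge from each pair, with $e$ taken from its own pair.

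If the faces containing $e$ are consecutive in (1), start with them and pair off consecutive faces around this cyclic sequence of even length. Otherwise $e$ lies on some $C_j$ and on one of $C',C''$, say $C'$. Form the pairs $\{C_1,C_2\},\dots,\{C_{p-1},C_p\}$, let $C_l$ be the partner of $C_j$, and replace $\{C_j,C_l\}$ by $\{C_j,C'\}$ and $\{C_l,C''\}$.

Each face has an even number of edges outside $M$. So does every cycle of $H$, since its edge set is the symmetric difference of the faces it encloses. In particular, every cycle of $H-M$ is even. ∎

The *path-cycle inequality* of $H$ is

$$x(W)\le |W|-k. \tag{2}$$

A set $B\in\beta(G)$ is called *tight* if $x^B$ satisfies (2) with equality.

**Theorem 2.3.** *Inequality (2) is valid for $P(G)$.*

**Proof.** For $B\in\beta(G)$, apply Lemma 2.1 with $K=H$, $m=2k$ and $X=W\setminus B$. ∎

We can now construct tight sets. For each edge $e=vw$ of $H$, fix a set $M_e$ as in Lemma 2.2, and let $Y_e$ be obtained by choosing one end of each edge of $M_e\setminus\{e\}$. Set

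$$B_{e,v}=W\setminus(Y_e\cup\{v\}),\qquad B_{e,w}=W\setminus(Y_e\cup\{w\}).$$

Each of these sets induces a subgraph of the bipartite graph $H-M_e$ and omits at most $k$ nodes of $W$. By Theorem 2.3 each omits exactly $k$. Hence both sets are tight, and $v,w\notin Y_e$.

**Theorem 2.4.** *Inequality (2) defines a facet of $P(H)$.*

**Proof.** Let $bx=\gamma$, with $b\in\mathbb R^W$, be an equation satisfied by the incidence vectors of all tight subsets of $W$. For an edge $e=vw$ of $H$, the sets $B_{e,v}$ and $B_{e,w}$ differ only by the exchange of $v$ and $w$, so $b(v)=b(w)$. As $H$ is connected, $b$ is constant. Thus $bx=\gamma$ is a multiple of $x(W)=|W|-k$, and this hyperplane is the affine hull of the tight vectors. ∎

Let $U$ be the set of nodes of $V\setminus W$ that have at least three neighbours in $W$. We consider the following hypothesis.

> $(*)$ Each $u\in U$ has exactly three neighbours in $W$. They have degree two in $H$ and lie on a common face of $H$.

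For $u\in U$, let $H_u$ be the subgraph induced by $W\cup\{u\}$, drawn with $u$ inside such a common face. If there is a choice of face, any choice will do. The three edges at $u$ divide this face into three. So $H_u$ is a plane graph of maximum degree three with $2k+2$ faces, all bounded by cycles.

In [7, Theorem 2.7] it is assumed that the subgraph $H^*$ induced by $W\cup N(W)$ has maximum degree three, and that the neighbours in $H^*$ of each node of $N(W)$ lie on one face of $H$. These assumptions imply $(*)$, and under them $U$ is the set of nodes of $N(W)$ of degree three in $H^*$. The next theorem therefore contains that result.

**Theorem 2.5.** *Suppose that $(*)$ holds. Then inequality (2) defines a facet of $P(G)$ if and only if $H_u$ has an even face for every $u\in U$.*

**Proof.** ($\Rightarrow$) Suppose that all $2k+2$ faces of $H_u$ are odd for some $u\in U$. By Lemma 2.1, every member of $\beta(G)$ omits at least $k+1$ of the $|W|+1$ nodes of $H_u$. Hence

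$$x(W)+x(u)\le |W|-k$$

is valid for $P(G)$. Every point of $P(G)$ that satisfies (2) with equality therefore also satisfies $x(u)=0$. As $P(G)$ is full dimensional, (2) does not define a facet.

($\Leftarrow$) By Theorem 2.4 there are $|W|$ tight subsets of $W$ with affinely independent incidence vectors. It suffices to find, for each $u\in V\setminus W$, a tight set $B\subseteq W$ such that $B\cup\{u\}\in\beta(G)$. Indeed, each set $B\cup\{u\}$ is then tight and is the only one in the collection that contains $u$, so we obtain $|V|$ affinely independent tight vectors.

Suppose first that $u\notin U$. Let $v$ be a neighbour of $u$ in $W$, or any node of $W$ if there is none, and let $e$ be an edge of $H$ at $v$. Then $u$ has at most one neighbour in $B=B_{e,v}$, so $B\cup\{u\}\in\beta(G)$.

Now let $u\in U$, and let $C$ be the face of $H$ in which $u$ is drawn. An even face of $H_u$ must be one of the three new faces. So the neighbours of $u$ in $W$ can be named $u_1,u_2,u_3$ in such a way that the path $Q$ of $C$ from $u_2$ to $u_3$ avoiding $u_1$ has even length. Let $e$ be an edge of $C$ at $u_1$, and take $B=B_{e,u_1}$. The only edge of $M_e$ on $C$ is $e$, which is not on $Q$. Hence $Q$ is a path of $H-M_e$, and a proper two-colouring of $H-M_e$ gives $u_2$ and $u_3$ the same colour. Restrict this colouring to $B$ and give $u$ the other colour. Since $u_1\notin B$, this is a proper colouring of the subgraph induced by $B\cup\{u\}$. ∎

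## 3. Concluding remarks

The ladder shape of a path-cycle was used only to pair its faces in Lemma 2.2. Theorems 2.3–2.5 therefore hold, with the same proofs, for every connected plane graph $H$ of maximum degree three that is induced in $G$, has $2k$ faces all of which are odd cycles, and has every edge of its dual in a perfect matching of the dual.

Hypothesis $(*)$ places no restriction on the nodes with at most two neighbours in $W$, or on the edges with both ends outside $W$. Its degree condition cannot simply be dropped. Let $H=K_4$, which is a path-cycle of order two, and let $G$ be obtained by adding a node $u$ adjacent to three nodes of $H$. All faces of $H_u$ are triangles. However, the fourth node and any other node of $H$ form a tight set to which $u$ can be added, so (2) defines a facet of $P(G)$.
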